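# Empirical Bayes Forecasts with Many Predetermined Predictors: Real-Time Optimality and a Sharp Threshold in the Normal Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A time series is forecast by regression on $k=\rho T$ predictors, $0<\rho<1$, whose coefficients are i.i.d. draws from an unknown prior. The predictors may respond in any way to past values of the series. We ask whether an empirical Bayes forecast can match the Bayes forecast that knows the prior and the error distribution.

For normal priors and normal errors, with unknown parameters in a compact set and quadratic loss on the coefficients at the end of the sample, there is a sharp threshold. Suppose the eigenvalues of $X'X/T$ lie within $\delta$ of one. If $\delta\le\sqrt{(1-\rho)/(4+2\rho)}$, marginal maximum likelihood is asymptotically optimal, uniformly over all forms of feedback. For any larger $\delta$ there is a parameter set on which no method is optimal, because feedback can make a predictable series and white noise exactly observationally equivalent.

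The obstruction disappears when risk is averaged over real-time forecast dates. Suppose the prior is sub-Gaussian, the error density is smooth with finite variance, the predictors have bounded sample second moments, and the squared series is uniformly integrable. Then one forecast attains the average Bayes risk under arbitrary feedback, knowing neither the prior nor the error density.

**Key Words:** Large model forecasting, weak exogeneity, random coefficients, identification

**JEL Codes:** C11, C32, C53

## 1. Introduction

The predictors in a macroeconomic forecast react to the series being forecast. Interest rates respond to inflation, and orders and inventories respond to output. Such predictors are predetermined but not strictly exogenous. With a few predictors the distinction matters little in large samples. This paper asks how it affects empirical Bayes (EB) forecasting when there are hundreds.

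The model is

$$y_{t+1}=\beta'X_t+\epsilon_{t+1},\qquad t=1,\dots,T. \tag{1.1}$$

Following Knox, Stock and Watson (2000), henceforth KSW, there are $k=\rho T$ predictors, $\beta=b/\sqrt T$, and the elements of $b$ are i.i.d. with unknown distribution $G$. If $X_{T+1}$ has conditional second moment matrix $I_k$, the forecast of $y_{T+2}$ based on an estimator $\tilde b$ has mean squared error

$$\sigma^2+T^{-1}E\|\tilde b-b\|^2, \tag{1.2}$$

where $\sigma^2$ is the error variance. An estimator is asymptotically optimal in the sense of Robbins (1964) if its risk approaches that of the Bayes estimator.

KSW give an optimality theorem for normal errors when $X'X/T=I_k$ and the predictors are independent of the errors. Knox, Stock and Watson (2001) add equivariance and minimax results, again for orthonormal predictors. The orthonormal case is now well understood (Jiang and Zhang [2009]). For correlated predictors, Dicker and Erdogdu (2017) study estimation of variance components. Mukherjee, Sen and Sen (2023), Fan, Guan, Shen and Wu (2023), and Fan, Shen, Wang and Wu (2026) study nonparametric priors, and the second of these papers obtains asymptotic optimality for well-conditioned random designs. This work on correlated predictors takes the design to be fixed or independent of the errors. Mikusheva and Sølvsten (2023) show that feedback can make OLS inconsistent when regressors are numerous, and they propose a correction. Their result leaves open whether feedback can defeat every estimator.

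We show that it can, and in the normal model we determine exactly when. The answer depends on an observable quantity, the spread of the eigenvalues of $X'X/T$. Up to a critical spread, the marginal likelihood cannot have two global maxima, and this fact protects maximum likelihood against all feedback. Beyond that spread, we construct feedback under which two different models generate the same distribution of the entire sample. The critical condition number is $1.92$ when $k/T=1/2$ and tends to $3$ as $k/T\to0$.

We then show that such failures can affect only a vanishing fraction of forecast dates. This result requires no eigenvalue condition and treats both the prior and the error density nonparametrically.

Section 2 states the assumptions and results, section 3 gives numerical illustrations, and section 4 concludes. Proofs are in Appendix A.

## 2. Assumptions and Theoretical Results

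### 2.1 Asymptotic nesting

Fix a rational $\rho\in(0,1)$ and let $T\to\infty$ through values for which $k=\rho T$ is an integer. Write

$$x_t=X_t/\sqrt T,\qquad V=\sum_{t=1}^Tx_tx_t'=X'X/T,\qquad S=\sum_{t=1}^Tx_ty_{t+1}.$$

Let $y=(y_2,\dots,y_{T+1})'$, let $\iota$ be the $k$-vector of ones, and let $\|\cdot\|$ denote the Euclidean or operator norm.

**Assumption 1.** The $b_i$ are i.i.d. $G$. The errors are i.i.d. with mean zero and density $f$. The predictors satisfy $X_t=h_t(U,y_2,\dots,y_t)$ for measurable functions $h_t$ and a random element $U$. The vector $b$, the errors and $U$ are mutually independent.

We call the functions $h_t$, together with the law of $U$, the *feedback rule*. It is unknown and may change with $T$. The element $U$ collects initial conditions and all other shocks. Lagged dependent variables, nonlinear policy rules and nonstationarity are allowed. The restriction is that $b$ and the errors affect the predictors only through $y$, a form of weak exogeneity (Engle, Hendry and Richard [1983]).

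Given $b$ and $U$, the density of $y$ is $\prod_tf(y_{t+1}-b'x_t)$. The Bayes estimator $b^B=E(b\mid X,y)$ therefore depends on $(G,f)$ but not on the feedback rule. We measure the excess of the risk (1.2) over that of $b^B$, on samples whose eigenvalues lie in $[1-\delta,1+\delta]$, by

$$\mathcal R_T(\tilde b,\delta)=T^{-1}E\big[\|\tilde b-b^B\|^2\,\mathbf 1(\|V-I\|\le\delta)\big]. \tag{2.1}$$

The nonparametric results use two further assumptions, in which $K\ge1$ is a given constant.

**Assumption 2.** $\int\exp(u^2/K^2)\,dG(u)\le2$.

**Assumption 3.** Either (a) $f$ is normal with variance in $[1/K,K]$, or (b) $f$ is positive and twice continuously differentiable, and $\int u^2f$, $\int (f')^2/f$ and $\int|f''|$ are at most $K$.

### 2.2 Estimators

*Parametric EB estimator.* In the *normal model*, which is the parametric specification of KSW, $G=N(\mu,\gamma\sigma^2)$ and the errors are $N(0,\sigma^2)$. The parameter $\theta=(\mu,\gamma,\sigma^2)$ lies in a compact set $\Theta\subset\mathbb R\times[0,\infty)\times(0,\infty)$. The Bayes estimator and the marginal likelihood are

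$$b^B_\theta=\mu\iota+\gamma(I+\gamma V)^{-1}(S-\mu V\iota), \tag{2.2}$$

$$L(\theta)=(2\pi\sigma^2)^{-T/2}\det(I+\gamma V)^{-1/2}\exp\{-Q(\mu,\gamma)/2\sigma^2\}, \tag{2.3}$$

where $Q(\mu,\gamma)=(y-\mu Z\iota)'(I+\gamma ZZ')^{-1}(y-\mu Z\iota)$ and $Z=X/\sqrt T$. Let $\hat\theta$ be a measurable maximizer of $L$ over $\Theta$, and set $\hat b^{ML}=b^B_{\hat\theta}$.

*Nonparametric EB estimator.* Let $\hat\sigma^2$ be the OLS residual sum of squares, RSS, divided by $T-k$ and truncated to $[1/K,K]$. Among priors satisfying assumption 2, let $\hat G$ minimize the Lévy distance between $G*N(0,\hat\sigma^2)$ and the empirical distribution of $S_1,\dots,S_k$. Set $\hat b_i^{NP}=\eta(S_i;\hat G,\hat\sigma^2)$, where $\eta(s;G,\sigma^2)$ is the posterior mean of $u\sim G$ given an observation $s\sim N(u,\sigma^2)$.

### 2.3 Results

We begin with a benchmark. Feedback is harmless if the predictors are asymptotically orthonormal in operator norm.

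**Proposition 1.** *If $\delta_T\to0$, then $\mathcal R_T(\hat b^{NP},\delta_T)\to0$, uniformly over all feedback rules and all $(G,f)$ satisfying assumptions 1, 2 and 3(a).*

The main result concerns fixed $\delta$. Define

$$\delta^*(\rho)=\sqrt{\frac{1-\rho}{4+2\rho}}. \tag{2.4}$$

**Theorem 1.** *Consider the normal model under assumption 1.*

*(a) If $\delta\le\delta^*(\rho)$, then for every compact $\Theta$, $\mathcal R_T(\hat b^{ML},\delta)\to0$ uniformly over $\theta\in\Theta$ and all feedback rules.*

*(b) If $\delta>\delta^*(\rho)$, there are a two-point set $\Theta$, not depending on $T$, and a sequence of feedback rules such that $P_\theta(\|V-I\|\le\delta)\to1$ at both points and*

$$\liminf_{T\to\infty}\ \inf_{\tilde b}\ \max_{\theta\in\Theta}\ \mathcal R_T(\tilde b,\delta)>0.$$

*The infimum is over all estimators, including those that use the feedback rule.*

Part (b) follows from an exact failure of identification, which occurs at every signal strength. For $\gamma>0$ put

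$$r=(1+\gamma)^\rho,\qquad n_0=\frac{\rho\gamma}{(1+\gamma)r},\qquad n_1=1-\frac1r,\qquad n_2=\rho\gamma. \tag{2.5}$$

**Theorem 2.** *Fix $\gamma,\sigma^2>0$, and let $\theta_1=(0,\gamma,\sigma^2)$ and $\theta_0=(0,0,r\sigma^2)$. Suppose $0<a<1<c$ and*

$$(2+\gamma a+\gamma c)\,n_1>n_2+(1+\gamma a)(1+\gamma c)\,n_0, \tag{2.6}$$

*which holds for any $c>1$ if $a$ is small enough. For all large $T$ there is a feedback rule such that:*

*(i) $(X,y)$ has the same distribution under $\theta_0$ and $\theta_1$;*

*(ii) all but a bounded number of the eigenvalues of $V$ equal one, and all lie in $[a,c]$ with probability tending to one;*

*(iii) $b^B_{\theta_0}=0$, while $T^{-1}\|b^B_{\theta_1}\|^2\to\rho\sigma^2\gamma^2/(1+\gamma)$ in probability;*

*(iv) $EX_{it}^4$ is bounded uniformly in $i$, $t$ and $T$.*

Four features of these results deserve comment. First, the threshold is caused by feedback alone. With strictly exogenous predictors and any $\delta<1$, the residual variance and the first two sample moments of the OLS coefficients yield a consistent estimator of $\theta$, by Chebyshev's inequality conditional on $X$. In Theorem 2, by contrast, even the error variance is unidentified, although the regression has $(1-\rho)T$ residual degrees of freedom.

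Second, the operator norm in Proposition 1 cannot be replaced by an average measure of orthonormality. In Theorem 2, $V-I$ has bounded rank. For large $K$, both parameter points satisfy assumptions 2 and 3(a), so the lower bounds also apply to the nonparametric problem.

Third, orthonormalizing the predictors after the sample is observed does not restore identification. By (i), every statistic has the same law under the two models.

Fourth, variance component likelihoods are known to admit several local maxima (see Gross, Drton and Petrović [2012]). Part (a) rests on a sharp condition excluding two stationary points of equal height. The construction for part (b) keeps each predictor orthogonal to the difference between two posterior means. A related device keeps a chosen functional constant in stochastic localization (Eldan, Koehler and Zeitouni [2022]).

### 2.4 Real-time forecasts

In Theorem 2 the two Bayes forecasts agree at every date in the sample and part only at the end. We now consider performance over the whole sequence of dates.

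Let $y^B_{t+1}$ be the mean of $y_{t+1}$ given $X_1,\dots,X_t,y_2,\dots,y_t$, under the true $(G,f)$. It uses all the data, and not only the OLS estimates. Lemma 4 constructs two finite sets of pairs $(G,f)$ that depend only on $T$ and $K$. Give each set probability $1/2$, spread evenly over its elements, and let $q_t$ be the resulting Bayes predictive density of $y_{t+1}$. The real-time EB forecast $\hat y_{t+1}$ is the mean under $q_t$ of $y_{t+1}$ censored at $\pm\log T$.

Let $I_t=\mathbf 1(\max_i\sum_{s\le t}X_{is}^2\le KT)$. Put $\ell_T=\log^2T$ under assumption 3(a) and $\ell_T=T^{3/4}\log T$ under assumption 3(b).

**Theorem 3.** *Under assumptions 1–3, for every feedback rule, $T\ge3$ and $k\le T$,*

$$\sum_{t=1}^TE\big[I_t(\hat y_{t+1}-y^B_{t+1})^2\big]\le C\ell_T\log^2T+2\sum_{t=1}^TE(|y_{t+1}|-\log T)_+^2, \tag{2.7}$$

*where $C$ depends only on $K$.*

If each predictor has sample second moment at most $K$, every $I_t$ equals one and the left side is the cumulative excess mean squared forecast error. The last term is $o(T)$ if the $y_t^2$ are uniformly integrable, so average excess risk then tends to zero. With normal errors and uniformly sub-Gaussian $y_t$, cumulative excess risk is $O(\log^4T)$. The predictors may be collinear or have a strong factor structure.

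The proof follows the mixture argument of Barron (1987) and uses moment matching as in Ghosal and van der Vaart (2001). Mixtures over priors are studied in sequence models by Cannella, Teh, Han and Polyanskiy (2026) and Ignatiadis and Kankanala (2026). The additional step here is to replace the prior one coefficient at a time, with an error bound that holds under any feedback.

## 3. Numerical Illustrations

### 3.1 The threshold

Rescaling the predictors by a constant only rescales $\mu$ and $\gamma$. Theorem 1 therefore applies to any fixed eigenvalue band, and the critical ratio of its endpoints is $\kappa^*=(1+\delta^*)/(1-\delta^*)$.

| $\rho$ | $\to0$ | 0.2 | 0.4 | 0.5 | 0.7 |
|---|---|---|---|---|---|
| $\delta^*$ | 0.500 | 0.426 | 0.354 | 0.316 | 0.236 |
| $\kappa^*$ | 3.00 | 2.49 | 2.09 | 1.92 | 1.62 |

Just above the threshold, the signal concealed by our construction is weak. Strong signals can be concealed at moderate condition numbers. The KSW simulations include $\rho=0.4$ with a population $R^2$ of $0.4$. With $\mu=0$ and an isotropic $X_{T+1}$, $R^2=\rho\gamma/(1+\rho\gamma)$, so this corresponds to $\gamma=5/3$. For $a=0.36$ and $c=1.08$, the two sides of (2.6) are $1.428$ and $1.423$. At condition number three, a model with $R^2=0.4$ can thus be indistinguishable from one with $R^2=0$.

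### 3.2 The choice of estimator

Below the threshold, moment estimators can fail even though maximum likelihood succeeds. Take $T=2k$, $b=0$ and any $\delta\in(0,1)$. Let the first $k$ vectors $x_t$ be $\sqrt{1-\delta}$ times the coordinate vectors, and let $u$ be the unit vector proportional to the first $k$ outcomes. Let the next $k-1$ be $\sqrt\delta$ times an orthonormal basis of $u^\perp$, and let $x_T=0$.

Then $V=I-\delta uu'$, and the sample $R^2=S'V^{-1}S/y'y$ tends to $(1+\delta)/2$ instead of $1/2$. The KSW moment estimator of $Eb_i^2$, which is $\hat\sigma^2(R^2-\rho)/[\rho(1-R^2)]$ with $\hat\sigma^2=\mathrm{RSS}/(T-k)$, tends to $2\delta\sigma^2$ instead of zero.

## 4. Discussion and Conclusion

With many predetermined predictors, forecasting well on average is easier than learning the model. Average optimality survives arbitrary feedback under the conditions of Theorem 3. Optimality at a given date can be guaranteed in the normal model, for every compact parameter set, exactly when $\delta\le\delta^*(\rho)$.

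KSW tentatively read their small forecasting gains as evidence of little predictive content. Theorem 2 shows that an inference of this kind needs a restriction on the eigenvalues or on the feedback. The rule constructed there is a worst case and is not offered as a description of macroeconomic data.

Some questions remain. We have not determined whether fixed-date optimality is possible for nonparametric priors when $0<\delta\le\delta^*(\rho)$. The rates in Theorem 3 are not claimed to be sharp, and the forecast that attains them is not computationally practical.

## Appendix A: Proofs of Theorems

Several proofs *stop* the feedback rule, meaning that $X_t$ is set to zero from the first date at which a stated bound would be violated. The stopped rule satisfies assumption 1 and agrees with the original rule until that date.

### A.1 Proof of Proposition 1

Take any sequence of rules and parameters. The set of priors in assumption 2 is weakly compact, so we may suppose $G_T\Rightarrow G$ and $\sigma_T^2\to\sigma^2$. Put $c_T=1+\delta_T$, stop the rule so that $V\le c_TI$, and let $A=\{\|V-I\|\le\delta_T\}$.

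Append $k$ fictitious observations whose vectors $x_t$ are the rows of $(c_TI-V)^{1/2}$. The augmented sample has Gram matrix $c_TI$. Let $S^*$ be its version of $S$. Given $b$, the vector $M^*=S^*-c_Tb$ is a sum of conditionally normal martingale differences with nonrandom total conditional variance $\sigma_T^2c_TI$. Iterated expectations give

$$E\big[\exp(iu'M^*+\sigma_T^2c_T\|u\|^2/2)\mid b\big]=1\quad\text{for all }u.$$

Thus $M^*$ is $N(0,\sigma_T^2c_TI)$ and independent of $b$. The augmented Bayes estimator is $b^*_i=\eta(S_i^*/c_T;G_T,\sigma_T^2/c_T)$.

Let $M=S-Vb$. On $A$ we have $0\le c_TI-V\le2\delta_TI$, so

$$E\,\mathbf 1_A\big(\|S^*-S\|^2+\|M^*-M\|^2\big)=o(k).$$

Since $\mathrm{RSS}=\|\epsilon\|^2-M'V^{-1}M$, it follows that $\hat\sigma^2\to\sigma^2$ in probability on $A$. Likewise the empirical distribution of the $S_i$ converges to $G*N(0,\sigma^2)$. Compactness and uniqueness of normal deconvolution give $\hat G\Rightarrow G$ in probability on $A$.

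The function $\eta$ is jointly continuous. Because the likelihood decreases in $(u-s)^2$, the posterior mean of $(u-s)^2$ is at most its prior mean, so $|\eta(s;\cdot,\cdot)|\le C(1+|s|)$. For a uniformly drawn index $i$, the variable $\mathbf 1_A(\hat b_i^{NP}-b_i^*)^2$ therefore tends to zero in probability and is uniformly integrable. Finally, $b^B=E(b^*\mid X,y)$, and Jensen's inequality completes the proof. ∎

### A.2 Two deterministic lemmas

With $n_0,n_1,n_2$ as in (2.5), define

$$\Psi(\rho,\gamma)=\frac{n_0n_2-n_1^2}{(n_1-n_0)^2},\qquad \psi(\rho)=\frac{1-\rho}{3(1+\rho)}=\frac{\delta^*(\rho)^2}{1-\delta^*(\rho)^2}.$$

**Lemma 1.** *For real $\rho\in(0,1)$ and $\gamma>0$, $\Psi(\rho,\gamma)>\psi(\rho)$. As $\gamma\to0$, $\Psi(\rho,\gamma)\to\psi(\rho)$ and $(n_1-n_0)/(\gamma n_0)\to(1+\rho)/2$.*

*Proof.* Put $z=\frac12\log(1+\gamma)$ and $D=\rho\sinh z/\sinh\rho z$. Then

$$n_0n_2/n_1^2=D^2,\qquad n_0/n_1=De^{-(1+\rho)z}=\frac{\rho(1-e^{-2z})}{e^{2\rho z}-1}<1.$$

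The product formula for $\sinh$ and the inequality $\log s\ge1-1/s$ give

$$D^2-1\ge2\log D\ge\sum_{j\ge1}\frac{2(1-\rho^2)z^2}{j^2\pi^2+z^2}\ge\frac{(1-\rho^2)z^2}{3(1+z^2/\pi^2)}.$$

In particular $D>1$. Since $1-e^{-s}\le s/(1+s/2)$ for $s\ge0$,

$$0<1-n_0/n_1\le\frac{(1+\rho)z}{1+z/2}.$$

Hence $\Psi\ge\psi(\rho)(1+z/2)^2/(1+z^2/\pi^2)>\psi(\rho)$. The limits follow from $D=1+(1-\rho^2)z^2/6+O(z^4)$ and $\gamma\sim2z$. ∎

**Lemma 2.** *Let $\delta\le\delta^*(\rho)$. Let $H$ be a probability measure and $\nu$ a finite measure, both on $[1-\delta,1+\delta]$. Let $e_0\ge0$, with $e_0$ and $\nu$ not both zero. For $\gamma>-1/2$ put*

$$q(\gamma)=e_0+\int\frac{d\nu(v)}{1+\gamma v},\qquad \Lambda(\gamma)=\log q(\gamma)+\rho\int\log(1+\gamma v)\,dH(v).$$

*There are no points $0\le\gamma_0<\gamma_1$ with $\Lambda(\gamma_0)=\Lambda(\gamma_1)$ and $\Lambda'(\gamma_0)=\Lambda'(\gamma_1)=0$.*

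*Proof.* Suppose such points exist.

*Step 1: three moment identities.* Change variables to $w=(\gamma_1-\gamma_0)v/(1+\gamma_0v)$. The ratio of the largest to the smallest value of $w$ is at most $(1+\delta)/(1-\delta)$, so $|w-\alpha|\le\alpha\delta$ for some $\alpha>0$. At $\gamma=\gamma_0+s(\gamma_1-\gamma_0)$ we have $1+\gamma v=(1+\gamma_0v)(1+sw)$. Up to a constant, $\Lambda$ therefore equals

$$\log\tilde q(s)+\rho E_H\log(1+sw),\qquad \tilde q(s)=\tilde e_0+\int\frac{d\tilde\nu(w)}{1+sw},$$

where we normalize so that $\tilde q(0)=1$. Write

$$A=E_Hw,\qquad B=E_H\log(1+w),\qquad C=E_H\frac{w}{1+w}.$$

Let $d\omega=w(1+w)^{-2}d\tilde\nu$ and $N_j=\int(1+w)^jd\omega$. Equality of the two values of $\Lambda$ gives $\tilde q(1)=e^{-\rho B}$. Together with the two first-order conditions, this gives

$$N_0=-\tilde q'(1)=\rho Ce^{-\rho B},\qquad N_1=\tilde q(0)-\tilde q(1)=1-e^{-\rho B},\qquad N_2=-\tilde q'(0)=\rho A.$$

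*Step 2: an upper bound.* Under the probability measure $\omega/N_0$,

$$Ew^2\le2\alpha Ew-\alpha^2(1-\delta^2)\le(Ew)^2/(1-\delta^2).$$

The squared coefficient of variation of $w$ under this measure thus satisfies

$$\frac{N_0N_2-N_1^2}{(N_1-N_0)^2}\le\frac{\delta^2}{1-\delta^2}\le\psi(\rho). \tag{A.1}$$

*Step 3: a lower bound.* The function $(1-e^{-z})/z$ decreases from one to zero, and $C\le1-e^{-B}$ by Jensen's inequality. So there is a $z_0\ge B$ with $(1-e^{-z_0})/z_0=C/B$. With $\lambda=B/z_0\in(0,1]$, we have $B=\lambda z_0$ and $C=\lambda(1-e^{-z_0})$.

By Rolle's theorem, a nonzero linear combination of $1,z,e^{-z}$ has at most two real zeros, and one of $1,z,e^{-z},e^z$ has at most three, counting multiplicities. The first fact shows that the linear equations $\varphi(z_0)=\varphi'(z_0)=0$ can be solved for $c_1,c_2$ in

$$\varphi(z)=e^z-1-c_1z-c_2(1-e^{-z}).$$

Since $\varphi(0)=0$, the second fact shows that $z_0$ is exactly a double zero and is the only positive zero. As $\varphi(z)\to\infty$ when $z\to\infty$, we have $\varphi\ge0$ on $[0,\infty)$. Taking expectations at $z=\log(1+w)$ gives

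$$A\ge c_1B+c_2C=\lambda(e^{z_0}-1).$$

Now evaluate (2.5) at $(\lambda\rho,\,e^{z_0}-1)$. Then $N_0=n_0$, $N_1=n_1$ and $N_2\ge n_2$. By Lemma 1, the left side of (A.1) is at least

$$\Psi(\lambda\rho,e^{z_0}-1)>\psi(\lambda\rho)\ge\psi(\rho),$$

a contradiction. ∎

### A.3 Proof of Theorem 1(a)

Stop the rule so that $\|V\|\le1+\delta<3/2$. Let $\Omega=\mathbb R\times(-1/2,\infty)\times(0,\infty)$, an open set containing $\Theta$.

*Step 1: the truth nearly maximizes the likelihood.* For every point of $\Omega$, the matrix $I+\gamma ZZ'$ is positive definite. Thus (2.3) factors into univariate normal densities for the $y_{t+1}$. The mean and variance of the $t$th factor depend only on $x_1,\dots,x_t$ and $y_2,\dots,y_t$. Consequently, given $U$, (2.3) integrates to one under any feedback rule, even when $\gamma<0$. At the true $\theta$ it is the density of $y$ given $U$.

Let $\theta^{(1)},\theta^{(2)},\dots$ be dense in $\Omega$. Markov's inequality gives $P_\theta(L(\theta^{(j)})>TL(\theta))\le1/T$. Also $\|y\|\le2\|b\|+\|\epsilon\|$. Hence, for a constant $C$ depending on $\Theta$, the event

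$$\|y\|^2\le CT,\qquad L(\theta^{(j)})\le TL(\theta)\ \text{ for all }j\le\sqrt T \tag{A.2}$$

has probability tending to one, uniformly over $\theta\in\Theta$ and feedback rules.

*Step 2: consistency.* Take any deterministic sequence of samples and true parameters $\theta_T\in\Theta$ satisfying (A.2) and $\|V-I\|\le\delta$. We show that $\hat\theta_T-\theta_T\to0$.

Let $\hat b=V^{-1}S$, and let the columns of $J$ be an orthonormal basis of $\iota^\perp$. The generalized least squares decomposition gives

$$
\begin{aligned}
Q(\mu,\gamma)&=\mathrm{RSS}+(\hat b-\mu\iota)'(V^{-1}+\gamma I)^{-1}(\hat b-\mu\iota)\\
&=\mathrm{RSS}+\hat b'J(J'V^{-1}J+\gamma I)^{-1}J'\hat b+Td_T(\gamma)(\mu-\bar\mu_T(\gamma))^2,
\end{aligned}
$$

where $d_T(\gamma)=\iota'(V^{-1}+\gamma I)^{-1}\iota/T$ and $\bar\mu_T(\gamma)$ is the minimizing value of $\mu$.

The eigenvalues of $(J'V^{-1}J)^{-1}$ lie in $[1-\delta,1+\delta]$. After division by $T$, the first two terms on the last line therefore have the form of $q(\gamma)$ in Lemma 2, with $q(0)\le C$. On compact subsets of $(-1/2,\infty)$, the functions $d_T$, $1/d_T$ and $\bar\mu_T$ are uniformly bounded and uniformly Lipschitz.

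Pass to a subsequence along which $\theta_T$, $\hat\theta_T$, these functions, the quantities $e_0$ and $\nu$, and the spectral distribution $H$ of $V$ all converge. Then $-(2/T)\log L-\log2\pi$ converges locally uniformly on $\Omega$ to

$$\log\sigma^2+\rho\int\log(1+\gamma v)\,dH(v)+\frac{q(\gamma)+d(\gamma)(\mu-\bar\mu(\gamma))^2}{\sigma^2},\qquad d>0.$$

By (A.2), $\lim\theta_T$ minimizes this function over $\Omega$. So does $\lim\hat\theta_T$, because $L(\hat\theta_T)\ge L(\theta_T)$. At any minimizer, $\mu=\bar\mu(\gamma)$, $\sigma^2=q(\gamma)>0$, and $\gamma$ minimizes $\Lambda$ over $(-1/2,\infty)$. Both limits have $\gamma\ge0$, so they coincide by Lemma 2.

*Step 3: risk.* Steps 1 and 2 show that $P_\theta(\|\hat\theta-\theta\|>\varepsilon,\ \|V-I\|\le\delta)\to0$ uniformly, for each $\varepsilon>0$. By (2.2),

$$\|b^B_{\hat\theta}-b^B_\theta\|\le C(\sqrt T+\|S\|)\,\|\hat\theta-\theta\|.$$

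Since $\Theta$ is bounded and $E\|S\|^4\le CT^2$, the Cauchy–Schwarz inequality gives the result. ∎

### A.4 Proof of Theorem 2

We use a form of the geometric mean decomposition of Jiang, Hager and Li (2005).

**Lemma 3.** *Let $W$ be positive definite and let $D$ be positive semidefinite with rank at most $n$. Suppose $\det(W+\gamma D)=r^n\det W$. Then $D=\sum_{i=1}^nz_iz_i'$ for vectors satisfying*

$$\det\Big(W+\gamma\sum_{i\le j}z_iz_i'\Big)=r^j\det W,\qquad j=1,\dots,n.$$

*Proof.* Write $D=B'B$, where $B$ has $n$ rows. The matrix $\Gamma=I+\gamma BW^{-1}B'$ has determinant $r^n$. So $r$ lies between its extreme eigenvalues, and $o'\Gamma o=r$ for some unit vector $o$. In an orthonormal basis beginning with $o$, the Schur complement of the first entry has determinant $r^{n-1}$. By induction there is an orthogonal $O$ such that $O\Gamma O'$ has leading principal minors $r,r^2,\dots,r^n$. Take the $z_i'$ to be the rows of $OB$ and apply Sylvester's determinant identity. ∎

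In the construction, $V$, $S$ and $W=I+\gamma V$ denote running values, computed from the observations so far. Call a vector $x$ *neutral* if

$$x'W^{-1}S=0,\qquad1+\gamma x'W^{-1}x=r. \tag{A.3}$$

The second condition says that using $x$ multiplies $\det W$ by $r$. Under $\theta_1$, the conditional law of the next outcome, given $U$ and the past, is

$$N\big(\gamma x'W^{-1}S,\ \sigma^2(1+\gamma x'W^{-1}x)\big).$$

For neutral $x$ this is $N(0,r\sigma^2)$, as it is under $\theta_0$. Any rule that uses only neutral vectors therefore satisfies (i), and its outcomes are i.i.d. $N(0,r\sigma^2)$ and independent of $U$. It remains to choose neutral vectors that produce the required spectrum.

*Step 1: all but a bounded number of observations.* Write $\rho=k_0/T_0$ in lowest terms, so that $k=k_0N$ and $T=T_0N$. Since $(1+\gamma)^{k_0}=r^{T_0}$, Lemma 3 gives $\xi_1,\dots,\xi_{T_0}\in\mathbb R^{k_0}$ such that, with $V_j=\sum_{i\le j}\xi_i\xi_i'$ and $W_j=I+\gamma V_j$,

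$$V_{T_0}=I,\qquad1+\gamma\xi_j'W_{j-1}^{-1}\xi_j=r.$$

Let $N_*$ be a fixed integer, chosen below, and write

$$\mathbb R^k=(\mathbb R^{k_0}\otimes F_1)\oplus\mathbb R^{k_0N_*},\qquad F_1=\mathbb R^{N-N_*}.$$

Proceed in rounds $j=1,\dots,T_0$. In round $j$, take an orthonormal basis of $F_j$ and use the vectors $x=\xi_j\otimes e$ in turn, as $e$ runs through the basis. Let $Y_j\in F_j$ be the vector whose coordinates in this basis are the resulting outcomes. Put $u_j=Y_j/\|Y_j\|$ and $F_{j+1}=F_j\cap u_j^\perp$. On the null event $Y_j=0$, take any unit vector of $F_j$ for $u_j$.

With $P_F$ denoting projection on $F$, after round $j$ we have

$$V=\sum_{i\le j}V_i\otimes u_iu_i'+V_j\otimes P_{F_{j+1}},\qquad S=\sum_{i\le j}\xi_i\otimes Y_i.$$

Just before $\xi_j\otimes e$ is used, the subspace $\mathbb R^{k_0}\otimes e$ is invariant under $W$, the matrix $W$ acts on it as $W_{j-1}$, and $S$ is orthogonal to it. Every vector used is therefore neutral.

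After the last round, $n=T_0N_*+T_0(T_0-1)/2$ observations remain. Consider the space

$$\mathcal E=\big(\mathbb R^{k_0}\otimes\operatorname{span}(u_1,\dots,u_{T_0})\big)\oplus\mathbb R^{k_0N_*},$$

which has fixed dimension. It contains $S$, and $V=I$ on $\mathcal E^\perp$. In the coordinates given by the $u_j$, $V$ acts on $\mathcal E$ as $V^\circ\oplus0$, where $V^\circ=\bigoplus_jV_j$. Since $\|Y_j\|^2/N\to r\sigma^2$ in probability,

$$N^{-1/2}W^{-1}S\ \xrightarrow{p}\ \sqrt r\,\sigma\,(m\oplus0),\qquad m=(W_j^{-1}\xi_j)_{j\le T_0}. \tag{A.4}$$

*Step 2: a target matrix.* Put $W^\circ=I+\gamma V^\circ$. The rank-one update formula gives

$$\gamma\xi_j'W_j^{-1}\xi_j=1-1/r,\qquad W_{j-1}^{-1}-W_j^{-1}=\gamma r\,W_j^{-1}\xi_j\xi_j'W_j^{-1}.$$

Sum the first identity and the trace of the second over $j$, and note that $\sum_j\|\xi_j\|^2=k_0$. The result is

$$m'(W^\circ)^lm=(T_0/\gamma)\,n_l,\qquad l=0,1,2. \tag{A.5}$$

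Condition (2.6) is therefore equivalent to

$$m'(cI-V^\circ)(V^\circ-aI)m>0. \tag{A.6}$$

We have $0\le V^\circ\le I$, and $V^\circ m\ne0$ because $n_1>n_0$. So (A.6) holds for $c>1$ and small $a$, as the theorem asserts.

Choose $a<a_1<1<c_1<c$ such that (A.6) also holds at $(a_1,c_1)$. Put $B=c_1I-V^\circ$, which is positive definite, and

$$V^*=c_1I-\frac{Bmm'B}{m'Bm}.$$

By the Cauchy–Schwarz inequality $V^*-V^\circ$ is positive semidefinite, and $(V^*-V^\circ)m=0$. The eigenvalues of $V^*$ are $c_1$ and $c_1-m'B^2m/m'Bm$. The latter exceeds $a_1$ by (A.6).

*Step 3: the remaining observations.* Define $v$ by

$$(1+\gamma v)^{k_0N_*}\det(I+\gamma V^*)=r^n\det W^\circ.$$

Because $r^{T_0N_*}=(1+\gamma)^{k_0N_*}$ and the other factors do not involve $N_*$, we have $v\to1$ as $N_*\to\infty$. Fix $N_*$ so large that $v\in[a_1,c_1]$ and $n\ge\dim\mathcal E$. The second requirement can be met because $T_0>k_0$.

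Apply Lemma 3 to $W^\circ\oplus I$ and $D=(V^*-V^\circ)\oplus vI$. This gives nonzero vectors $z_1,\dots,z_n$. All are orthogonal to $m\oplus0$, since $D(m\oplus0)=0$.

At the $i$th remaining date, project $z_i$ on the orthogonal complement of the current $W^{-1}S$. Multiply the projection by the positive number that makes the second equation in (A.3) hold, and use the resulting vector. If the projection is zero, use any neutral vector in $\mathcal E$. Each vector used is neutral and lies in $\mathcal E$.

We claim that the $i$th vector converges in probability to $z_i$ and that (A.4) remains valid after it is used. Suppose this is true before date $i$. The limit in (A.4) is nonzero and orthogonal to $z_i$, so the projection converges to $z_i$. The multiplier converges to one by Lemma 3. The new outcome changes $S$ by $O_p(1)$, and the limiting increment $\gamma z_iz_i'$ of $W$ annihilates $m\oplus0$. So (A.4) persists, and the claim follows by induction.

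The final $V$ therefore converges on $\mathcal E$ to $V^*\oplus vI$, which proves (ii). By (A.4) and (A.5),

$$T^{-1}\|\gamma W^{-1}S\|^2\xrightarrow{p}\gamma r\sigma^2n_0=\rho\sigma^2\gamma^2/(1+\gamma),$$

which proves (iii).

For (iv), the vectors in step 1 have norm at most one. In step 3, (A.3) gives $\gamma\|x\|^2\le(r-1)\|W\|$, so $\|W\|$ grows by at most a factor $r$ at each of the $n$ dates. Thus all $\|x_t\|$ are bounded by a constant. Rotate the whole construction by a uniformly distributed orthogonal matrix, included in $U$. This preserves neutrality, the eigenvalues of $V$, and (iii). Each $x_t$ then has a uniformly distributed direction, so $EX_{it}^4\le CT^2/k^2$. ∎

### A.5 Proof of Theorem 1(b)

We may assume $\delta<1$. By (A.5), the spectral distribution of $V^\circ$ at the unit vector $m/\|m\|$ has mean $\bar v=(n_1-n_0)/(\gamma n_0)$ and second moment $\bar v^2(1+\Psi(\rho,\gamma))$. Take

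$$a=\bar v/(1+\delta),\qquad c=\bar v/(1-\delta).$$

Then (A.6) reads $\Psi(\rho,\gamma)<\delta^2/(1-\delta^2)$. Since $\delta>\delta^*(\rho)$, Lemma 1 shows that this holds for small $\gamma>0$. We also have $a<1<c$ for small $\gamma$, because $\bar v\to(1+\rho)/2$ and $\delta>\delta^*(\rho)>(1-\rho)/2$.

Fix such a $\gamma$ and apply Theorem 2. Multiply the predictors by $\sqrt{2/(a+c)}$ and divide the coefficients by the same constant. The outcomes are unchanged, the two priors remain normal, and $[a,c]$ becomes $[1-\delta,1+\delta]$.

For any estimator,

$$\|\tilde b-b^B_{\theta_0}\|^2+\|\tilde b-b^B_{\theta_1}\|^2\ge\tfrac12\|b^B_{\theta_1}\|^2.$$

Multiply by $T^{-1}\mathbf 1(\|V-I\|\le\delta)$ and take expectations under the common law of the data. By (ii), (iii) and Fatou's lemma, the right side is bounded away from zero. ∎

### A.6 Proof of Theorem 3

Let $p_{G,f}$ be the density of $(U,y)$ with respect to the product of the law of $U$ and Lebesgue measure. Write $\mathrm{KL}(f,\tilde f)=\int f\log(f/\tilde f)$. Constants in this subsection depend only on $K$.

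**Lemma 4.** *For each version of assumption 3 there is a finite set $\mathcal A$ of pairs, depending only on $T$ and $K$, with $\log|\mathcal A|\le C\ell_T$ and the following property. For every $(G,f)$ satisfying assumptions 2 and 3, some $(\tilde G,\tilde f)\in\mathcal A$ satisfies*

$$T\|p_{G,f}-p_{\tilde G,f}\|_1+T\,\mathrm{KL}(f,\tilde f)\le C\ell_T$$

*under every feedback rule for which $\max_i\sum_tx_{it}^2\le K$ on all histories.*

*Proof.* Fix all coefficients but the $i$th, and let $p_u$ be the density of the data when $b_i=u$. Replacing the prior one coefficient at a time gives

$$\|p_{G,f}-p_{\tilde G,f}\|_1\le k\,\sup\Big\|\int p_u\,d(G-\tilde G)(u)\Big\|_1, \tag{A.7}$$

where the supremum is over $i$ and the other coefficients. Censoring $G$ at $\pm R$, with $R=2K\sqrt{\log T}$, changes the norm on the right by at most $4T^{-4}$. So suppose $G$ is supported on $[-R,R]$.

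*Normal errors.* Append one fictitious observation on $b_i$ alone, so that $\sum_tx_{it}^2=K$ exactly. This cannot decrease the norm in (A.7). Now $p_u/p_0=\exp(uM-u^2v/2)$ for a statistic $M$ and the constant $v=K/\sigma^2$. The ratio has mean one for all $u$, so $M\sim N(0,v)$ under $p_0$. For compactly supported $\tilde G$, the Cauchy–Schwarz inequality gives

$$\Big\|\int p_u\,d(G-\tilde G)\Big\|_1^2\le\sum_{l\ge0}\frac{v^l}{l!}\Big(\int u^l\,d(G-\tilde G)\Big)^2.$$

By Carathéodory's theorem, some $\tilde G$ with at most $L+1$ atoms in $[-R,R]$ matches the first $L$ moments of $G$. The right side is then at most $4\sum_{l>L}(vR^2)^l/l!$. This is below $T^{-8}$ when $L=\lceil C\log T\rceil$ with $C$ large.

Round the atoms and weights to multiples of $T^{-4}$, keeping total mass one. Since $\|p_u-p_{\tilde u}\|_1\le\sqrt v\,|u-\tilde u|$, this costs $O(T^{-4}\log T)$. Round $\sigma^2$ up to a multiple of $1/T$, which gives $\mathrm{KL}(f,\tilde f)\le C/T^2$. The resulting pairs number at most $\exp(C\log^2T)$.

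*Smooth errors.* Put $s_t=(f'/f)(\epsilon_{t+1})$. The terms $x_{it}s_t$ are martingale differences, so

$$\|\partial_u^2p_u\|_1\le E\Big[\sum_tx_{it}^2\Big|\frac{f''}{f}(\epsilon_{t+1})\Big|+\Big(\sum_tx_{it}s_t\Big)^2+\sum_tx_{it}^2s_t^2\Big]\le3K^2.$$

Move each $u$ at random to one of its two neighbors on a grid of mesh $T^{-2/3}$, preserving its mean. By Taylor's theorem this costs $O(T^{-4/3})$ per coefficient. Then round the weights to multiples of $T^{-4}$. The resulting priors number at most $\exp(CT^{2/3}\log^{3/2}T)$, and (A.7) gives $T\|p_{G,f}-p_{\tilde G,f}\|_1\le CT^{2/3}$.

Assumption 3(b) implies $|f'|\le K$ and $f\le\sqrt K$. Let $A=\lceil T^{1/4}\rceil$. On $[-A,A]$, take a step function $\bar f$ with cells of width $A^{-2}$, values that are multiples of $A^{-2}$, and $f\le\bar f\le f+CA^{-2}$. Outside this interval, set $\bar f(u)=u^{-2}$. Then $\int\bar f\le1+C/A$, and $\tilde f=\bar f/\int\bar f$ satisfies

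$$\mathrm{KL}(f,\tilde f)\le C/A+\int_{|u|>A}f(u)\log(\sqrt Ku^2)\,du\le C/A.$$

There are at most $\exp(CA^3\log T)$ such densities. ∎

To prove the theorem, let $p_t$ be the true predictive density and put $d_t=1-\int\sqrt{p_tq_t}$. Since $\|p_t-q_t\|_1^2\le8d_t$, comparing censored means gives

$$E\big[I_t(\hat y_{t+1}-y^B_{t+1})^2\big]\le16\log^2T\;E[I_td_t]+2E(|y_{t+1}|-\log T)_+^2. \tag{A.8}$$

Stop the rule at the first date with $I_t=0$. It suffices to show that $E\sum_td_t\le C\ell_T$ under the stopped rule.

Let $p=p_{G,f}$ and let $q$ be the density of the data under the mixture. The variable $\sqrt{q/p}\,\prod_t(1-d_t)^{-1}$ has mean one under $p$, by iterated expectations. The positive part of its logarithm therefore has mean at most one. Since $d_t\le-\log(1-d_t)$ and $\sum_td_t\le T$,

$$E\sum_td_t\le1+E\min\{T,\log_+(p/q)\}. \tag{A.9}$$

Take $(\tilde G,\tilde f)$ from Lemma 4, and put $\bar p=p_{\tilde G,f}$ and $\tilde p=p_{\tilde G,\tilde f}$. Then $q\ge\tilde p/(2|\mathcal A|)$. Also $P(p>2\bar p)\le\|p-\bar p\|_1$, so

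$$E\min\{T,\log_+(p/\bar p)\}\le1+T\|p-\bar p\|_1.$$

Changing measure from $p$ to $\bar p$ gives

$$E\min\{T,\log_+(\bar p/\tilde p)\}\le T\|p-\bar p\|_1+\mathrm{KL}(\bar p,\tilde p)+1.$$

Under $\bar p$ and $\tilde p$ the data are the same function of $(U,b,\epsilon)$, so $\mathrm{KL}(\bar p,\tilde p)\le T\,\mathrm{KL}(f,\tilde f)$. Substituting in (A.9) and applying Lemma 4,

$$E\sum_td_t\le4+\log|\mathcal A|+2T\|p-\bar p\|_1+T\,\mathrm{KL}(f,\tilde f)\le C\ell_T.$$

Summing (A.8) over $t$ gives (2.7). ∎
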